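# Price Quantization and the Regret of Online Electricity Scheduling in Microgrids with Unbounded Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A microgrid (MG) lowers its bill by cycling batteries and by blocking a contracted share of elastic demand. Lyapunov schedulers do this without statistics, but they need a price cap, and their guarantees degrade as the cap grows. We study scheduling with no cap, assuming lossless batteries, nonnegative prices and a macrogrid connection whose limits do not bind. The benchmark is a clairvoyant scheduler with $1/m$ of the actual battery capacities and outage allowances. When the purchasing and selling prices coincide, we determine the minimax regret over stationary inputs for every price distribution of finite mean and every integer $m\ge1$. Up to factors that depend only on the benchmark's device ratings, it equals the mean absolute error of the best $(m+1)$-point quantizer of the price. We also give a deterministic algorithm that uses no statistics and no price bound. On every sample path, with any price spread and any number of devices, it keeps hard battery and outage guarantees. Its regret is bounded by the error of the best $m$-point quantizer of the clearing prices in hindsight, plus a learning term. For stationary prices with a finite moment of some order above one, its long-run regret per slot is $O(1/m)$. In contrast, for a single battery and Pareto prices of index $a>1$, every tuning of the quadratic Lyapunov rule has worst-case regret $\Omega(m^{-(1-1/a)})$.

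## I. Introduction

A microgrid serves a group of residents from local renewable generation, batteries and the macrogrid. Its control center (MGCC) must decide in real time when to store energy, when to trade, and when to block demand that is not essential. Supply, demand and prices are all hard to forecast, so a scheduler that needs no model of them is attractive.

Huang, Mao and Nelms [1] designed such a scheduler by Lyapunov optimization [2], [3]. Each resident has a quality-of-service in electricity (QoSE) contract that limits the blocked fraction of its elastic demand. The scheduler keeps a virtual queue for every contract and every battery, and has an $O(1/V)$ cost gap for i.i.d. inputs. The parameter $V$ can be at most the usable battery capacity divided by the full price range.

The dependence on the price range is a serious weakness, because electricity prices have rare and very large spikes. In a trace used in [1], one jump from 27 to 356 dollars per MWh reduces the admissible $V$ for the whole run. The cap must also be known in advance. This raises the question of which property of the prices actually limits a scheduler that cannot see the future.

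We show that the limiting property is how well the prices can be rounded to a few values. Call the capacity of a battery, or the burst allowance of a contract, its *buffer*. We compare an online scheduler with a clairvoyant one whose buffers are $m$ times smaller. The case $m=1$ is a comparison on identical hardware. For a price distribution $F$, let

$$e_k(F)=\inf_{|S|\le k}\int d(x,S)\,dF(x),\qquad d(x,S)=\min_{s\in S}|x-s|. \tag{1}$$

We assume lossless batteries, nonnegative prices and no binding limit on trade, and prove the following.

1. **Minimax regret (Theorem 4).** Suppose that energy is bought and sold at one price, with marginal distribution $F$ of finite mean. The minimax regret per slot over stationary inputs lies between $\beta e_{m+1}(F)/8$ and $r\,e_{m+1}(F)$. Here $\beta$ and $r$ are aggregate power ratings that do not depend on $F$ or $m$ once the benchmark's devices are fixed. A similar statement holds with a price spread when there is one device.
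2. **An algorithm without statistics (Theorems 1 and 2).** A deterministic algorithm learns its quantizer online. It has hard feasibility guarantees and a regret bound on every interval of every sample path, for any spread and any number of devices. With one price and stationary inputs of finite mean price, it attains $r\,e_m(F)$ without knowing $F$.
3. **Price spikes (Corollary 1 and Proposition 1).** In the full model, the price cap in the regret bound can be replaced by the empirical $L^a$ mean of the price, for any $1<a<2$. For one battery and Pareto prices, the quadratic Lyapunov function is polynomially worse in the worst case, however it is tuned.

Our benchmark differs from the i.i.d. optimum used in [1]. It sees the future and places no restriction on temporal dependence, but it has smaller buffers when $m>1$. Neither guarantee implies the other.

Section II gives the model. Section III develops the algorithm and proves the upper and lower bounds. Section IV applies them to spiky prices. Section V reviews related work, and Section VI concludes.

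**Table I. Notation**

| Symbol | Description |
|---|---|
| $B_i$, $b_i=B_i/m$ | buffer of device $i$ for the MGCC and for the benchmark |
| $q_i(t)$, $y_i(t)$ | deficit of device $i$ and its change in slot $t$ |
| $r_i$, $r_i^-$ | width of the power range, and the smaller power rating |
| $B$, $b$, $r$ | sums of $B_i$, $b_i$, $r_i$ over all devices |
| $C(t)$, $W(t)$, $p(t)$ | purchasing, selling and clearing price |
| $s=(s_0,\dots,s_m)$ | codebook of prices |
| $H_t$ | fractional codebook in slot $t$ |

## II. System Model and Problem Formulation

### A. System Model

*1) Energy Storage System Model:* Time is slotted. There are $K$ lossless batteries. Battery $k$ is recharged by $R_k(t)\le R_k^{max}$ or discharged by $D_k(t)\le D_k^{max}$ in slot $t$. Its level $E_k(t)$ must stay in $[E_k^{min},E_k^{max}]$. Its buffer is $B_k=E_k^{max}-E_k^{min}$.

*2) Energy Supply and Demand Model:* There are $N$ residents, whose basic usage is always served. Let $P(t)$ be the renewable generation minus the basic usage. We allow it to have either sign. Resident $n$ requests a quality usage $\alpha_n(t)\in[0,\alpha_n^{max}]$, of which the MGCC blocks $I_n(t)\in[0,\alpha_n(t)]$. The contract has a target $\delta_n\in(0,1)$ and a buffer $B_n$, and requires

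$$\sum_{t\in J}I_n(t)\le \delta_n\sum_{t\in J}\alpha_n(t)+B_n\quad\text{for every interval }J. \tag{2}$$

This implies the long-run QoSE constraint of [1]. It also implies a window bound of the form proved there, with $B_n$ in place of a backlog that grows with the price cap.

*3) Utility Market Pricing Model:* The MG buys at price $C(t)$ and sells at price $W(t)$, where $0\le W(t)\le C(t)<\infty$. No upper bound is assumed. The limits of the macrogrid connection are assumed not to bind. The MGCC observes $C(t)$, $W(t)$, $P(t)$ and all $\alpha_n(t)$ before acting in slot $t$. These inputs are arbitrary unless stated otherwise.

### B. Problem Formulation

*1) Virtual Queues:* We call both batteries and contracts *devices*, and index them by $i$. The *deficit* of battery $k$ is $q_k=E_k^{max}-E_k$. The deficit of contract $n$ starts at zero and evolves as

$$q_n(t)=[q_n(t-1)+I_n(t)-\delta_n\alpha_n(t)]^+.$$

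Condition (2) is equivalent to $q_n(t)\le B_n$ for all $t$.

If the positive part is active in some slot, we can raise $I_n(t)$ until the bracket equals zero. The new value is at most $\delta_n\alpha_n(t)$. The deficits do not change, and the cost does not rise because prices are nonnegative. We therefore lose nothing, online or offline, by describing every device through

$$q_i(t)=q_i(t-1)+y_i(t)\in[0,B_i],\qquad y_i(t)\in[y_i^-(t),y_i^+(t)]. \tag{3}$$

For a battery, $y_k=D_k-R_k$ has range $[-R_k^{max},D_k^{max}]$. For a contract, $y_n=I_n-\delta_n\alpha_n$ has range $[-\delta_n\alpha_n(t),(1-\delta_n)\alpha_n(t)]$. The width of the range is at most $r_i$, where

$$r_k=R_k^{max}+D_k^{max},\qquad r_n=\alpha_n^{max}.$$

We also define $r_k^-=\min\{R_k^{max},D_k^{max}\}$ and $r_n^-=\min\{\delta_n,1-\delta_n\}\alpha_n^{max}$, and assume that these are positive.

*2) Problem Reformulation:* Let $A(t)=\sum_n(1-\delta_n)\alpha_n(t)-P(t)$. The net purchase in slot $t$ is $A(t)-\sum_i y_i$, so the cost is the convex function

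$$c_t(y)=C(t)\Big[A(t)-\sum_i y_i\Big]^+-W(t)\Big[\sum_i y_i-A(t)\Big]^+. \tag{4}$$

Fix an integer $m\ge1$ and put $b_i=B_i/m$. A *benchmark schedule* $(q^*,y^*)$ satisfies (3) with $b_i$ in place of $B_i$. It may start from any deficits in $[0,b_i]$ and may depend on the whole input. The regret on an interval $J$ is

$$\mathrm{Reg}_m(J)=\sum_{t\in J}c_t(y(t))-\min_{y^*}\sum_{t\in J}c_t(y^*(t)).$$

For a stationary input process, the *gap* of a policy is $\limsup_{T\to\infty}\mathbb E\{\mathrm{Reg}_m([1,T])\}/T$.

### C. Lyapunov Optimization

A *codebook* is a vector $s$ with $0\le s_0\le\dots\le s_m$. Let $\theta_j=(s_{j-1}+s_j)/2$ for $1\le j\le m$. We use two convex piecewise linear functions, both zero at the origin:

- $\Psi_{i,s}$ on $[0,B_i]$ has slope $\theta_j$ on $((j-1)b_i,jb_i)$, for $1\le j\le m$;
- $\Phi_{i,s}$ on $[-b_i,B_i]$ has slope $s_j$ on $((j-1)b_i,jb_i)$, for $0\le j\le m$.

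The function $\Psi$ replaces the quadratic Lyapunov function. The function $\Phi$ is used only in the analysis. The *codebook rule* solves the linear program (LP)

$$\text{minimize } c_t(y)+\sum_i\Psi_{i,s}(q_i(t-1)+y_i)\quad\text{subject to (3)}. \tag{5}$$

By the optimality conditions for convex programs, a solution $y$ comes with a *clearing price* $p(t)\in[W(t),C(t)]$ that has two properties. First,

$$c_t(y)-c_t(y')\le p(t)\sum_i(y_i'-y_i)\quad\text{for all }y'. \tag{6}$$

Second, each $y_i$ minimizes $\Psi_{i,s}(q_i(t-1)+y_i)-p(t)y_i$ subject to (3). The clearing price is $C(t)$ when the MG buys and $W(t)$ when it sells.

In words, the rule rounds the clearing price to its nearest codeword $s_j$. It then moves every deficit toward $jb_i$ as fast as the ratings allow.

## III. Optimal Electricity Scheduling

### A. Properties of Optimal Scheduling

The first lemma shows that the rounding error is the only amortized loss in a slot.

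**Lemma 1.** *Fix a device $i$, a slot and a codebook $s$. Let $y$ minimize $\Psi_{i,s}(q+y)-py$ subject to (3). Let $y^*$ be a feasible benchmark move from $q^*$. Let $p'$ satisfy $p'\le p$ if $y<y^*$, and $p'\ge p$ if $y>y^*$. Then*

$$p'(y^*-y)+\Phi_{i,s}(q+y-q^*-y^*)-\Phi_{i,s}(q-q^*)\le r_i\,d(p',s). \tag{7}$$

The proof is in Appendix A. Take $p'=p(t)$, sum over devices and slots, and use (6). The range of $\Phi_{i,s}$ has length $b_i\sum_js_j$, so the codebook rule satisfies

$$\mathrm{Reg}_m(J)\le r\sum_{t\in J}d(p(t),s)+b\sum_{j=0}^m s_j. \tag{8}$$

A good codebook is not known in advance, and the rounding error is not convex in $s$. We therefore learn a *fractional codebook*. This is a nonincreasing, right-continuous step function $H:[0,\infty)\to[0,m]$ of bounded support. The value $H(\ell)$ represents the number of codewords above $\ell$. For each $u\in[0,1)$, it defines an ordinary codebook by

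$$s_0^u=0,\qquad s_j^u=\big|\{\ell:H(\ell)>m-j+u\}\big|\quad(1\le j\le m), \tag{9}$$

where $|\cdot|$ denotes length. Its loss at price $p$ is the convex functional

$$f_p(H)=\int_0^p[1-H(p-x)+H(p+x)]^+dx. \tag{10}$$

We start from $H_1=0$. After observing $p=p(t)$, define

$$\rho_t=\sup\{x\in[0,p]:H_t(p-x)-H_t(p+x)<1\},$$

$$g_t=\mathbf 1_{[p,\,p+\rho_t)}-\mathbf 1_{[p-\rho_t,\,p)},\qquad \omega_t(\ell)=\sqrt{\#\{\tau\le t:2p(\tau)>\ell\}}.$$

Let $\mathcal H_t$ be the set of nonincreasing functions with values in $[0,m]$ that vanish wherever $\omega_t$ does. The update is

$$H_{t+1}=\arg\min_{H\in\mathcal H_t}\int_{\omega_t>0}\omega_t\Big(H-H_t+\frac{m\,g_t}{\omega_t}\Big)^2d\ell. \tag{11}$$

This is a weighted isotonic regression of a step function, so $H_{t+1}$ is again a step function. The cost of learning will be measured by

$$\Lambda_T=\int_0^\infty\sqrt{\#\{t\le T:C(t)>\ell\}}\;d\ell. \tag{12}$$

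**Lemma 2.** *(a) For fractional codebooks $H$ and $H'$,*

$$\int_0^1d(p,s^u)\,du=f_p(H),\qquad \int_0^1\sum_j\big[s_j^u(H')-s_j^u(H)\big]^+du=\int[H'-H]^+d\ell.$$

*(b) Let $0\le p(t)\le C(t)$ for all $t$. For every interval $J\subseteq[1,T]$ and every nonempty set $S$ of at most $m$ nonnegative prices,*

$$\sum_{t\in J}f_{p(t)}(H_t)\le\sum_{t\in J}d(p(t),S)+3m\Lambda_T,\qquad \sum_{t\le T}\int[H_{t+1}-H_t]^+d\ell\le4m\Lambda_T.$$

The proof is in Appendix B.

The converse needs a dual description of the quantization error. Let $F$ have finite support, with masses $\pi(x)$. A *comb* $c$ is a list $x_0<\dots<x_{M_c}$ of support points, where $M_c\ge1$. With $\Delta_j=x_j-x_{j-1}$, put

$$\mu_c(x_j)=\frac1{\Delta_j}+\frac1{\Delta_{j+1}},$$

where the undefined term at each end is omitted. Put $\mu_c=0$ off the comb.

**Lemma 3.** *There are weights $z_c\ge0$ such that $\sum_cz_c\mu_c(x)\le\pi(x)$ for every $x$, and*

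$$\sum_cz_c(M_c-m)\ge e_{m+1}(F)/8.$$

The proof is in Appendix C.

### B. MG Scheduling Algorithm

The algorithm runs all the codebooks (9) together and applies the average of their decisions. Each device is represented by *slices* $u\in[0,1)$. Slice $u$ has its own deficit $q_i^u$ and obeys the constraints (3) of the whole device.

**Algorithm 1: Adaptive Price Quantization**

1. Set $H_1=0$ and $q_i^u(0)=q_i(0)$ for all $i$ and $u$.
2. In slot $t$, observe the inputs and form the codebooks $s^u$ from $H_t$.
3. Subject to (3) for every slice, minimize
$$c_t\Big(\int_0^1y^u\,du\Big)+\sum_i\int_0^1\Psi_{i,s^u}(q_i^u(t-1)+y_i^u)\,du.$$
4. Apply $y(t)=\int_0^1y^u\,du$, and update the deficits of the slices.
5. Read off a clearing price $p(t)$, update $H_t$ by (11), and go to Step 2 for the next slot.

Each slot adds at most four breakpoints to $H_t$. The data in Step 3 are therefore constant on $O(t^2)$ intervals of $u$, and we choose a solution that is constant on them. Step 3 is then a finite LP. Its optimality conditions give one price $p(t)\in[W(t),C(t)]$ for which (6) holds and every slice satisfies the hypothesis of Lemma 1.

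The work per slot is polynomial in $t$, $m$, $N$ and $K$. The only parameter is $m$, which selects the benchmark.

### C. Performance Analysis

**Theorem 1.** *For every input sequence, Algorithm 1 satisfies all battery constraints and all contracts (2).*

*Proof:* The choice $y^u=0$ is feasible in Step 3, so that step always has a solution. The constraints (3) are convex and hold for every slice. Hence they hold for the average. ∎

**Theorem 2.** *For every input sequence of the model in Section II, every $T$ and every interval $J\subseteq[1,T]$, Algorithm 1 satisfies*

$$\mathrm{Reg}_m(J)\le r\min_{|S|\le m}\sum_{t\in J}d(p(t),S)+(3mr+4B)\Lambda_T, \tag{13}$$

*where $p(t)\in[W(t),C(t)]$ are its clearing prices.*

*Proof:* Let $J=[t_0,t_1]$ and fix a benchmark schedule. Define

$$U_t(\tau)=\sum_i\int_0^1\Phi_{i,s^u(H_t)}\big(q_i^u(\tau)-q_i^*(\tau)\big)\,du.$$

Apply Lemma 1 to each slice with $p'=p(t)$ and integrate over $u$. By (6) and Lemma 2(a),

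$$c_t(y(t))-c_t(y^*(t))\le r f_{p(t)}(H_t)+U_t(t-1)-U_t(t). \tag{14}$$

Since $s_0^u=0$, every function $\Phi$ in $U_t$ is nonnegative and vanishes on $[-b_i,0]$. Replacing $s$ by $s'$ raises it by at most $b_i\sum_j[s_j'-s_j]^+$. Lemma 2(a) and $H_1=0$ therefore give

$$U_{t+1}(t)-U_t(t)\le b\int[H_{t+1}-H_t]^+,$$

$$U_{t_0}(t_0-1)\le b\int H_{t_0}\le b\sum_{t<t_0}\int[H_{t+1}-H_t]^+.$$

Summing (14) over $J$ and dropping $-U_{t_1}(t_1)\le0$, we obtain

$$\mathrm{Reg}_m(J)\le r\sum_{t\in J}f_{p(t)}(H_t)+b\sum_{t\le T}\int[H_{t+1}-H_t]^+.$$

Lemma 2(b) and $mb=B$ complete the proof. ∎

The learning term needs no price cap. Since $\sqrt k\le k$ for nonnegative integers $k$, every $x\ge0$ gives

$$\Lambda_T\le x\sqrt T+\sum_{t\le T}[C(t)-x]^+. \tag{15}$$

Thus $\mathbb E\{\Lambda_T\}=o(T)$ whenever $C(t)$ is stationary with finite mean.

We now turn to the converse. Let

$$L=\max_i\lceil b_i/r_i^-\rceil,\qquad \beta=b/L.$$

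When $\alpha_n(t)=\alpha_n^{max}$, every benchmark device can cross its buffer in $L$ slots, in either direction.

**Theorem 3.** *Fix a joint distribution of $(W,C)$ with $0\le W\le C$ and $\mathbb E\{C\}<\infty$. Let $F$ be the equal mixture of its two marginals. For every set of devices, every $m\ge1$ and every $\varepsilon>0$, there is a stationary ergodic input process with this price distribution on which every causal policy has gap at least*

$$\frac\beta8\,e_{m+1}(F)-\varepsilon.$$

*This includes randomized policies that know the law of the process.*

*Proof:* Set $\alpha_n(t)=\alpha_n^{max}$ throughout.

*(i) One price with finite support.* Suppose first that $C=W$ and that $F$ has finite support, with largest point $\bar x$. Take the weights of Lemma 3. We build a Markov chain with two kinds of states.

A state $(c,j)$ has price $x_j$ and mass $z_c\mu_c(x_j)$. An idle state for each price $x$ carries the remaining mass of $x$. States of zero mass are discarded. Idle states do not move. From $(c,j)$, the chain moves to $(c,j+1)$ or $(c,j-1)$ with probabilities proportional to $1/\Delta_{j+1}$ and $1/\Delta_j$. At an end of the comb it moves inward.

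The flow across the $j$th gap of $c$ is $z_c/\Delta_j$ in each direction, so these masses are stationary. Let $X$ and $X'$ be consecutive prices. Each gap contributes $z_c$ to the mean upward movement, so

$$\mathbb E\{[X'-X]^+\}=\sum_cz_cM_c. \tag{16}$$

The conditional mean of $X'-X$ is zero at idle states and at interior states. It is negative at the top of a comb. At the bottom it equals $\Delta_1$, on mass $z_c/\Delta_1$. Hence

$$\mathbb E\big\{[\mathbb E\{X'-X\mid\text{state}\}]^+\big\}=\sum_cz_c. \tag{17}$$

Now modify the chain so that, with probability $\eta>0$, the next state is drawn afresh from the stationary distribution. Hold each state for a block of $L$ slots, and choose the initial phase uniformly. The resulting price process is stationary and ergodic, with marginal $F$. The quantity in (16) decreases by at most a factor $1-\eta$. The quantity in (17) increases by at most $\eta\bar x$.

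With one price, the cost equals $-\sum_t\sum_ip(t)y_i(t)$ plus a term that no schedule affects. Let $v_i(t)$ be the buffer of device $i$ minus its deficit. Summation by parts gives

$$\sum_{t\le T}p(t)y_i(t)=\sum_{t<T}v_i(t)\,(p(t+1)-p(t))+O(1). \tag{18}$$

For a causal policy, $v_i(t)\in[0,mb_i]$ is chosen before the next transition. Even if the policy sees the state of the chain, its expected earnings per block are at most $mb(\sum_cz_c+\eta\bar x)$.

The benchmark ends each block with $v_i=b_i$ if the next price is higher, and with $v_i=0$ otherwise. This is feasible by the choice of $L$. It earns at least $(1-\eta)b\sum_cz_cM_c$ per block in expectation. The gap is therefore at least

$$\frac bL\sum_cz_c(M_c-m)-O(\eta)\ge\frac\beta8e_{m+1}(F)-O(\eta).$$

*(ii) General prices.* Draw $(W,C)$ from the given distribution. Let $\tilde X$ equal $W$ or $C$ according to a fair coin, so that $\tilde X$ has distribution $F$. Choose a finitely valued function $X$ of $\tilde X$ with $\mathbb E\{|X-\tilde X|\}\le\eta'$. Run the process of part (i) for the distribution of $X$.

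In each slot, draw the coin and $(W,C)$ from their conditional distribution given the current value of $X$, using fresh randomness. These draws preserve stationarity and ergodicity. Given the state of the chain, they reveal nothing about its future. Choose $P(t)$ so that $A(t)=r$ if the coin selects $C$, and $A(t)=-r$ otherwise.

Since $|\sum_iy_i|\le r$, the cost (4) is then affine in $\sum_iy_i$ with slope $-\tilde X$. Replacing $X$ by $\tilde X$ changes the expected regret per slot by at most $r\eta'$. It changes $e_{m+1}$ by at most $\eta'$. Taking $\eta'$ and then $\eta$ small proves the theorem. ∎

For a given distribution of $(W,C)$, let $G_m$ be the minimax gap. It is the infimum over causal policies of the supremum of the gap over all stationary input processes with that price distribution.

**Theorem 4.** *Assume $\mathbb E\{C\}<\infty$, and let $F$ be as in Theorem 3.*

*(a) If $C=W$, then for every set of devices and every $m\ge1$,*

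$$\frac\beta8\,e_{m+1}(F)\le G_m\le r\,e_{m+1}(F). \tag{19}$$

*Algorithm 1, which does not know $F$, has gap at most $r\,e_m(F)$.*

*(b) If the spread is arbitrary and there is one device, then*

$$\frac\beta8\,e_{m+1}(F)\le G_m\le2r\,e_{m+1}(F).$$

*Proof:* Both lower bounds follow from Theorem 3.

In case (a), $p(t)=C(t)$. Taking expectations in (8), for a codebook that approaches the infimum in (1), gives the upper bound. The claim for Algorithm 1 follows from (13) and (15).

In case (b), use the codebook rule. If the MG trades in slot $t$, then $p(t)\in\{W(t),C(t)\}$, and we apply Lemma 1 with $p'=p(t)$. Suppose instead that it does not trade. If $y<y^*$, the benchmark sells, and the cost difference is exactly $W(t)(y^*-y)$. If $y>y^*$, the benchmark buys, and the difference is exactly $C(t)(y^*-y)$. Lemma 1 applies with $p'=W(t)$ or $p'=C(t)$, respectively.

In every slot, the amortized loss is thus at most $r[d(W(t),s)+d(C(t),s)]$. Its mean is $2r\int d(x,s)\,dF(x)$. ∎

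For identical batteries with equal charging and discharging limits, and with $b_i$ a multiple of that limit, $r=2\beta$. The two sides of (19) then differ by a factor of 16. In general, the factor $8r/\beta$ grows with the asymmetry of the ratings and with the differences among the durations $b_i/r_i^-$.

With one price, (19) also shows that the minimax gap is zero exactly when the price takes at most $m+1$ values. By (19), Algorithm 1 with buffers $(m+1)b_i$ is within the factor $8r/\beta$ of the best worst-case gap attainable with buffers $mb_i$ and knowledge of $F$.

## IV. Case Study: Price Spikes

### A. Algorithm Performance

Consider one price that is uniform on $[20,40]$, except for spikes of some fixed height. One codeword covers the spikes, so $e_m(F)\le5/(m-1)$ for $m\ge2$. The gap of Algorithm 1 is at most $5r/(m-1)$, whatever the height and frequency of the spikes.

The next result covers the full two-price model. Write $\|C\|_a=(T^{-1}\sum_{t\le T}C(t)^a)^{1/a}$.

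**Corollary 1.** *For every input sequence, every $T$ and every $1<a<2$, Algorithm 1 satisfies*

$$\frac{\mathrm{Reg}_m([1,T])}{T}\le\|C\|_a\left[\frac{2^a\,r}{(a-1)\,m}+\frac{2(3mr+4B)}{(2-a)\,T^{1-1/a}}\right]. \tag{20}$$

*Proof:* Let $\nu=\|C\|_a$, which we may assume positive. Put $\Gamma(p)=1-(1+p/\nu)^{1-a}$ and $S=\{\Gamma^{-1}(j/m):0\le j<m\}$. If $s$ is the largest point of $S$ not above $p$, then concavity gives $\Gamma'(p)(p-s)\le\Gamma(p)-\Gamma(s)\le1/m$. Therefore

$$d(p(t),S)\le\frac{\nu\,(1+C(t)/\nu)^a}{(a-1)m}.$$

By Minkowski's inequality, the time average of $(1+C(t)/\nu)^a$ is at most $2^a$.

The count in (12) is at most $T(\nu/\ell)^a$, and it is zero for $\ell\ge\nu T^{1/a}$. Hence $\Lambda_T\le2\nu T^{1/a}/(2-a)$. Substituting both bounds into (13) gives (20). ∎

The order $1/m$ cannot be improved. Zador's theorem [6, Thm. 6.2] states that if $F$ has a finite moment of some order above one, then

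$$\lim_{k\to\infty}k\,e_k(F)=\frac14\Big(\int\sqrt{f(x)}\,dx\Big)^2,$$

where $f$ is the density of the absolutely continuous part of $F$. Suppose that $C$ has such a moment and that this part is nonzero. Fix the $b_i$ and the ratings. Theorem 3 and Corollary 1 then give $G_m=\Theta(1/m)$, for any spread and any number of devices.

### B. Comparison with the Quadratic Lyapunov Function

With one price $p$, the rule of [1] discharges a battery when its deficit is below a threshold $V(p-p_0)$, and recharges it when the deficit is above. We call this a *linear rule*. We allow any $V>0$ and any real $p_0$. The battery moves at the full rate that its physical limits permit, and ties are broken arbitrarily.

**Proposition 1.** *Consider one battery with charging and discharging limits $R$, and with $b=LR$ for an integer $L\ge8$. Let $C=W$ have the Pareto density $f(x)=ax^{-a-1}$ on $[1,\infty)$, where $a>1$. For every linear rule, some stationary process with this marginal gives a gap of at least $\kappa_aR\,m^{-(1-1/a)}$. The constant $\kappa_a>0$ depends only on $a$.*

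*Proof:* Let $\vartheta(p)$ be the threshold clipped to $[0,B]$. Suppose that the price alternates between $x$ and $x'>x$, staying $L$ slots at each. After at most $\lceil B/R\rceil$ slots, the deficit remains in $[\vartheta(x)-R,\vartheta(x')+R]$.

By (18), the rule earns at most $(x'-x)(\vartheta(x')-\vartheta(x)+2R)$ per cycle, while the benchmark earns $(x'-x)b$. Since $2R\le b/4$,

$$\vartheta(x')-\vartheta(x)\le b/2\quad\Longrightarrow\quad\text{gap}\ge R(x'-x)/8. \tag{21}$$

We use mixtures of such alternations, each with a uniform phase. The unused mass of $f$ is assigned to constant price paths, which contribute zero gap. All transient terms are bounded by a constant times the larger price, and so are integrable.

Let $h=b/V$ and $\Delta=\min\{1,h/2\}$. With probability $f(3)$, draw $x$ uniformly from $[1,2]$ and set $x'=x+\Delta$. This uses density at most $f(3)$ on $[1,3]$. By (21), the gap is at least $f(3)R\Delta/8$.

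If $p_0\ge3$, then $\vartheta=0$ on $[1,3]$. The same construction works with $\Delta=1$, which proves the claim in this case.

If $p_0<3$, then $\vartheta=B$ above $\ell=3+mh$. In a second construction, with probability $\ell f(3\ell)$, draw $x$ uniformly from $[\ell,2\ell]$ and set $x'=x+\ell$. This uses density at most $f(3\ell)$ on $[\ell,3\ell]$. The gap is at least

$$R\ell^2f(3\ell)/8=a3^{-a-1}R\,\ell^{1-a}/8.$$

If $h\ge m^{-(1-1/a)}$, the first construction proves the claim. Otherwise $\ell\le4m^{1/a}$, and the second does. ∎

For $a=3/2$, for example, a worst-case gap of $\varepsilon$ requires capacity $\Omega(\varepsilon^{-3})$ under any linear rule. Algorithm 1 needs only $O(\varepsilon^{-1})$.

## V. Related Work

The model and the QoSE virtual queue come from [1], which builds on Lyapunov optimization [2] and its application to batteries in [3]. The closest sample-path results are Neely's bounds against a scheduler with a finite lookahead [4], and their use for storage by Li and Dong [7]. These bounds are of order $1/V$ and assume bounded prices. Theorem 2 needs no such bound and adapts to the realized prices. Theorem 3 gives a converse for each price distribution.

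Competitive analysis offers a second approach. Ladders of reservation prices are classical in one-way trading and $k$-search [8], [9], and the codebook rule is such a ladder. Competitive ratios for storage were obtained in [11], [12], in terms of a known ratio between the extreme prices. Chin et al. [10] removed the known bound in one-way trading, with a ratio that grows with the largest realized price. These results measure difficulty by the price range, whereas (19) depends on the whole distribution.

Recent work studies regret in trading with storage under stochastic prices [13], regret against a class of storage policies [14], and dual methods for batteries that degrade [15]. The difficulty of causal dispatch for heterogeneous devices is examined in [16], [17]. We are not aware of an earlier characterization of scheduling regret by quantization error.

Several of our tools are borrowed. Comparison with a smaller offline resource goes back to Sleator and Tarjan [5]. Comparing online queues with those of an adversary is familiar from adversarial load balancing [18]. The update (11) is online gradient descent [19] with adaptive weights in the manner of [20]. Fractional relaxations of online clustering, and their rounding on the line, appear in [21], [22]. Quantization theory is treated in [6].

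## VI. Conclusion

We studied online MG scheduling with lossless batteries, hard QoSE contracts and nonnegative, unbounded prices. With one price, the minimax gap to a clairvoyant scheduler with $m$ times smaller buffers is the $(m+1)$-point quantization error of the price, up to factors set by the device ratings. An algorithm that learns its quantizer achieves the same upper bound with one more unit of buffer. Its sample-path guarantee holds for any spread and any number of devices.

With both a spread and several devices, the clearing price can lie strictly between $W(t)$ and $C(t)$. In that case we determine the order of the gap under the conditions of Section IV-A, but not for every price distribution. The exact constant in (19) also remains open.

## Appendix A: Proof of Lemma 1

Write $D=q-q^*$ and $D'=q+y-q^*-y^*$. Both lie in $[-b_i,B_i]$. If $y=y^*$, the left side of (7) is zero.

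Suppose that $y<y^*$. Let $j$ be the smallest index of a codeword nearest to $p'$. We claim that $q+y\ge jb_i$. This is clear for $j=0$. For $j\ge1$, the choice of $j$ gives $\theta_j<p'\le p$. If $q+y<jb_i$, a small increase of $y$ is feasible, because $y<y^*\le y_i^+$. It would lower $\Psi_{i,s}(q+y)-py$, a contradiction.

It follows that $D>D'\ge(j-1)b_i$. The slope of $\Phi_{i,s}$ on $[D',D]$ is therefore at least $s_j$. The left side of (7) is at most

$$(p'-s_j)(y^*-y)\le r_i\,d(p',s).$$

Suppose that $y>y^*$. Let $j$ be the largest index of a codeword nearest to $p'$. If $j<m$, then $\theta_{j+1}>p'\ge p$. A small decrease of $y$ would be feasible and profitable if $q+y>jb_i$. Hence $q+y\le jb_i$, which also holds when $j=m$.

It follows that $D<D'\le jb_i$, and the slope on $[D,D']$ is at most $s_j$. The left side of (7) is at most $(s_j-p')(y-y^*)\le r_i\,d(p',s)$. ∎

## Appendix B: Proof of Lemma 2

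*(a)* Since $s_0^u=0$, we have $d(p,s^u)\le p$. Fix $0<x<p$. By (9), $s_j^u$ lies in $(p-x,p+x]$ exactly when

$$H(p+x)\le m-j+u<H(p-x).$$

The set of $u$ for which no $j$ satisfies this has measure $[1-H(p-x)+H(p+x)]^+$. Integrating over $x$ gives the first identity.

As $j$ and $u$ vary, $m-j+u$ covers $[0,m)$ once. The superlevel sets of $H$ and $H'$ are intervals starting at zero. Both sides of the second identity therefore equal the area of $\{(\ell,v):H(\ell)\le v<H'(\ell)\}$.

*(b)* Put $N_t(\ell)=\#\{\tau\le t:p(\tau)>\ell\}$ and $\Lambda=\int\sqrt{N_T}\,d\ell$. Then $\Lambda\le\Lambda_T$ and $\int\omega_T=2\Lambda$.

Let $p=p(t)$. For every $H$,

$$f_p(H)\ge\int_0^{\rho_t}\big(1-H(p-x)+H(p+x)\big)dx=\rho_t+\int g_tH\,d\ell,$$

with equality at $H=H_t$. Thus $g_t$ is a subgradient at $H_t$. It is supported in $[0,2p(t))$, where $\omega_t\ge1$.

Take $H^*(\ell)=\#\{s\in S:s>\ell\}$, so that $f_p(H^*)=\min\{p,d(p,S)\}$. Write $\|H\|_t^2=\int\omega_tH^2$. The restriction of $H^*$ to $\{\omega_t>0\}$ belongs to $\mathcal H_t$, and (11) is a projection onto that convex set. Hence

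$$f_{p(t)}(H_t)-f_{p(t)}(H^*)\le\frac{\|H_t-H^*\|_t^2-\|H_{t+1}-H^*\|_t^2}{2m}+\frac m2\int\frac{g_t^2}{\omega_t}.$$

Sum this over $J$. The weights increase with $t$, and $|H_t-H^*|\le m$. So the first terms sum to at most $(m/2)\int\omega_T=m\Lambda$. At each $\ell$, the inequality $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ gives $\sum_{t\le T}g_t^2/\omega_t\le2\omega_T$. The second terms thus sum to at most $2m\Lambda$. This proves the first bound.

For the second bound, a slot with $p=p(t)=0$ leaves $H_t$ unchanged. If $p>0$, define

$$\bar H=H_t+\frac m{\omega_t(p)}\mathbf 1_{[0,p)}.$$

This function is nonnegative and nonincreasing. It dominates $H_t-mg_t/\omega_t$, because $\omega_t$ is nonincreasing. The function $\min\{H_{t+1},\bar H\}$ is therefore feasible in (11) and pointwise no farther from the point being projected. Uniqueness of the projection gives $H_{t+1}\le\bar H$.

For $p/2<\ell<p$, we have $1\le N_t(\ell)\le\omega_t(p)^2$. Consequently,

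$$\int[H_{t+1}-H_t]^+\le\frac{mp}{\omega_t(p)}\le2m\int_0^{p}\frac{d\ell}{\sqrt{N_t(\ell)}}.$$

Summing over $t\le T$, and using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ again, gives at most $4m\Lambda$. ∎

## Appendix C: Proof of Lemma 3

Maximize $\sum_cz_c(M_c-m)$ subject to $z\ge0$ and $\sum_cz_c\mu_c\le\pi$. This finite LP is feasible and bounded. By duality, its value equals $\sum_x\pi(x)\varphi(x)$ for some $\varphi\ge0$ that satisfies, for every comb,

$$\sum_{j=1}^{M_c}\Big(1-\frac{\varphi(x_{j-1})+\varphi(x_j)}{\Delta_j}\Big)\le m. \tag{22}$$

It suffices to construct a random set $S$ of at most $m+1$ points with $\mathbb E\{d(x,S)\}\le8\varphi(x)$ for every support point $x$.

Let $\tau(x)$ be the largest value of the left side of (22) over combs ending at $x$. We also allow the one-point list, with value zero. Then $0\le\tau\le m$. Appending $x'>x$ to a maximizing list gives

$$\tau(x')-\tau(x)\ge1-\frac{\varphi(x)+\varphi(x')}{x'-x}.$$

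Hence all pairs of support points satisfy

$$\big(1-|\tau(x)-\tau(x')|\big)\,|x-x'|\le\varphi(x)+\varphi(x'). \tag{23}$$

Let $u$ be uniform on $[0,1)$, and group the support points by the value of $\lfloor\tau(x)+u\rfloor$. There are at most $m+1$ groups. From each group, put a point with the smallest $\varphi$ into $S$.

Fix $x$ and write $\varphi=\varphi(x)$. The representative $y$ of its group satisfies $\varphi(y)\le\varphi$ and $|\tau(y)-\tau(x)|<1$. If $|\tau(y)-\tau(x)|\le1/2$, then (23) gives $|y-x|\le4\varphi$. Otherwise $y$ belongs to one of the sets

$$Y_\pm=\{y:\varphi(y)\le\varphi,\ 1/2<\pm(\tau(y)-\tau(x))<1\}.$$

Within either set, the values of $\tau$ differ by less than $1/2$. By (23), each set has diameter at most $4\varphi$.

For each nonempty $Y_\pm$, let $y_\pm$ be a member whose value of $\tau$ is closest to $\tau(x)$. If any member of $Y_\pm$ shares a group with $x$, then so does $y_\pm$. Call the latter event $\mathcal E_\pm$. Its probability is $1-|\tau(y_\pm)-\tau(x)|$. In all cases,

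$$d(x,S)\le4\varphi+|y_+-x|\,\mathbf 1_{\mathcal E_+}+|y_--x|\,\mathbf 1_{\mathcal E_-},$$

where a term is omitted if its set is empty. By (23), each of the last two terms has expectation at most $2\varphi$.

Thus $\mathbb E\{d(x,S)\}\le8\varphi(x)$. Averaging over $x$ gives $e_{m+1}(F)\le8\sum_x\pi(x)\varphi(x)$, which proves the lemma. ∎
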